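\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Near-optimal claim retention in conformal factuality\\ for responses of any length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many annotated responses are needed to learn a filter that removes unreliable claims from the output of a large language model. Scores act on single claims, but validity concerns a whole response, so standard learning bounds grow with the number of claims. We show that this growth can be avoided for every monotone loss. Suppose that there are $n$ i.i.d.\ annotated responses and $d$ possibly overlapping groups, that the error levels are at least $\alpha_0$, and that the candidate filters have VC dimension $p$ on single claims. We construct a filter that satisfies a one-sided group-conditional guarantee in finite samples, with no error term. Its expected retention is within $O(\alpha_0^{-1}\sqrt{(p+d)\log n/n})$ of the best valid mixture of candidates, even if responses contain infinitely many claims. For disjoint groups and a fixed level of at most $1/5$, this rate is minimax optimal up to logarithmic factors, for every class. A version with a margin covers infinite-dimensional scores. By contrast, for a class with $p=1$, every valid method that thresholds a score from the class needs $\Omega(\log k)$ responses when each has $k$ claims. Our main tool is an online algorithm that learns a small random set of claims whose deletion makes a filter safe. The results concern sample size, and the procedure is not computationally efficient.
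\end{abstract}

\section{Introduction}

A long answer from a large language model (LLM) often mixes correct statements with false ones. Conformal factuality \cite{mohri} addresses this by splitting the answer into claims, scoring each claim, and deleting those that fall below a calibrated cutoff. What remains is correct with a prescribed probability. Since deleting everything also meets this requirement, the value of a filter lies in how much it keeps.

Cherian, Gibbs and Cand\`es \cite{cherian} extend this framework to any monotone loss, to guarantees that hold within groups of prompts, and to error levels that vary with the prompt. They also propose conditional boosting, which searches a class of scores for the one that retains the most claims under these constraints. Their theory establishes validity and supplies the gradients for this search. It does not say how close a learned filter can come to the best valid one, or how much annotation this requires.

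Two obstacles stand in the way of an answer. First, a class that is simple on single claims can be very rich on responses. With $k$ claims per response, a class of VC dimension one can shatter about $\log_2 k$ responses. This matters when a guarantee should survive resampling. The filter must then be safe on every claim the model could produce for a prompt, and $k$ is exponential in the length of a claim. Second, overlapping groups couple the constraints. A little overfitting on prompts that belong to many groups can violate all of their guarantees at once.

\subsection{Summary of contributions}

We resolve the statistical question up to logarithmic factors. To preview the result, suppose that the data are i.i.d., the loss is monotone, and the candidate filters have VC dimension $p$ on single claims. Given $d$ groups and a level function $\alpha(\cdot)\ge\alpha_0$, our output satisfies
\begin{gather*}
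\P(\text{output is unsafe}\mid X_{n+1}\in G)\le \E[\alpha(X_{n+1})\mid X_{n+1}\in G]\quad\text{for every group } G,\\
\E[\text{retention}]\ge \OPT-\frac{C}{\alpha_0}\sqrt{\frac{(p+d)\log n}{n}} .
\end{gather*}
Here $\OPT$ is the retention of the best valid mixture of candidates, chosen with knowledge of the distribution. Neither the number of claims nor any other property of the loss enters the bound. Two methods produce this guarantee.

The first, \textbf{learned containers}, removes the dependence on length. It replaces the class by $n^{O(p)}$ filters that adapt to the annotations. Each candidate is matched by one of these, which retains almost as much and, in expectation, fails on only $O(p)$ of the responses on which the candidate is safe. This holds even for adversarial annotations (Theorem~\ref{thm:container}).

The second, \textbf{priced abstention}, makes any filter valid on all groups. It fits one price per group and abstains with a probability that increases with the total price of a prompt (Proposition~\ref{prop:price}). Fitting the prices jointly makes $p$ and $d$ enter as a sum.

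We also prove lower bounds. At a constant level $\alpha\le1/5$ and for disjoint groups, the rate is optimal up to logarithms for every class (Theorem~\ref{thm:lower}). Hence a class of filters can be learned under all monotone losses exactly when its VC dimension on single claims is finite. In general, the dependence on length cannot be removed by choosing a score and then a cutoff, and it cannot be removed at all for non-monotone losses (Theorem~\ref{thm:proper}).

Section~\ref{sec:background} sets up the problem and reviews earlier work. Section~\ref{sec:methods} describes the methods and states their guarantees, and Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in the appendices.

\section{Background and related work}\label{sec:background}

\subsection{Conformal factuality with conditional guarantees}

Let $\cC$ be a countable set of claims. A claim may carry its context, such as the prompt and the surrounding text. A data point is a triple $D=(X,\mu,\cS)$:
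\begin{itemize}
\item $X$ contains features of the prompt and response.
\item $\mu$ is a probability measure on $\cC$ that gives the importance of each claim in the response. The \emph{retention} of $A\subseteq\cC$ is $\mu(A)$. When $\mu$ is uniform on the response, this is the fraction of claims kept. We allow $\mu$ to have infinite support.
\item $\cS$ is the annotation, recorded as the family of \emph{safe} subsets of $\cC$. We assume that $\emptyset\in\cS$ and that subsets of safe sets are safe.
\end{itemize}
These are the assumptions made on the loss in \cite{cherian}: a monotone loss $L$ with $L(\emptyset)=0$ and a tolerance $\lambda\ge0$ define $\cS=\{A:L(A)\le\lambda\}$. Under the \emph{zero-error loss}, a set is safe if it contains no false claim of the response. Other examples allow three errors, or forbid combinations of claims that mislead when they appear together.

Fix a collection $\cG$ of $d\ge1$ subsets of the feature space and a level function $\alpha(\cdot)$ with values in $[\alpha_0,1]$, where $\alpha_0>0$. A procedure observes $D_1,\dots,D_n$ and $(X_{n+1},\mu_{n+1})$, and returns a possibly random set $\hat A\subseteq\cC$. It is \emph{valid} if, for all i.i.d.\ data,
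\begin{equation}\label{eq:valid}
\E\big[\one\{X_{n+1}\in G\}\big(\one\{\hat A\notin\cS_{n+1}\}-\alpha(X_{n+1})\big)\big]\le0\qquad\text{for all }G\in\cG .
\end{equation}
Intersecting the groups with bins of $\alpha(\cdot)$ gives the level-adaptive guarantee of \cite{cherian} in one-sided form. We do not ask for equality, since no filter can attain a positive error rate if the LLM never errs. For a loss in $[0,1]$, drawing $\lambda$ uniformly from $[0,1]$ as part of the annotation turns \eqref{eq:valid} into control of the expected loss, as in \cite{crc}.

Let $\cH$ be a countable class of scores $s:\cC\to\mathbb{R}$. We absorb the cutoff into the score, so that $s$ defines the filter $F_s=\{c:s(c)\ge0\}$. For a margin $\eta\ge0$, let $F_s^\eta=\{c:s(c)\ge\eta\}$. The symbol $\bot$ denotes abstention, with $F_\bot=F_\bot^\eta=\emptyset$. Our benchmark is
\begin{equation}\label{eq:opt}
\OPT_\eta=\sup_{\pi}\Big\{\E[\mu(F_s^\eta)]\ :\ \E\big[\one\{X\in G\}(\one\{F_s\notin\cS\}-\alpha(X))\big]\le0\ \text{ for all }G\in\cG\Big\},
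\end{equation}
where $\pi$ ranges over distributions on $\cH\cup\{\bot\}$ and $s\sim\pi$ is independent of $(X,\mu,\cS)$. Thus $\OPT=\OPT_0$ is the population counterpart of the conditional boosting objective, with mixtures allowed. We assume that the event $A\in\cS$ is jointly measurable, and we break ties by fixed measurable rules. The letters $C,c>0$ in bounds denote universal constants.

\subsection{Learning the score}

Training a score through the conformal step was proposed by Stutz et al.\ \cite{stutz} and developed for claim filters in \cite{cherian,hittesdorf}. Bai et al.\ \cite{bai} bound the efficiency of learned prediction sets under marginal coverage, and Kiyani et al.\ \cite{kiyani} optimize length under conditional constraints. Noh et al.\ \cite{noh} relate retention to the error in an estimated factuality score. Aldirawi and Guo \cite{aldirawi} study exact risk control on overlapping groups. To our knowledge, no earlier result combines \eqref{eq:valid} with a near-optimal, distribution-free bound on the retention of a learned filter.

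The dependence on length is familiar in learning theory. Sabato and Tishby \cite{sabato} show that passing from instances to bags of $k$ instances can multiply the VC dimension by $\log k$. Montasser et al.\ \cite{montasser} remove the analogous dependence in adversarially robust learning by leaving the hypothesis class. Their argument uses the fact that the loss is a maximum over instances with known labels. A general monotone loss assigns no label to any single claim.

The closest structural result is the container lemma of Braverman et al.\ \cite{braverman}. In our terms, for halfspaces and a given measure on claims, there is a small library of sets such that every filter contains a member of nearly the same measure. Such libraries do not exist for general VC classes. For instance, let each filter delete one of the $q^2$ non-vertical lines in $\mathbb{F}_q^2$. This class has VC dimension at most two. By Chebyshev's inequality, a set with at most half of the points contains at most $q$ of these lines, so a library needs at least $q$ members. We avoid this obstruction by letting the containers be random and depend on the annotations.

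Several ingredients of our proofs are borrowed. Measuring a set of hypotheses by the probability that it shatters a random tuple appears in Hanneke \cite{hanneke} and Goel et al.\ \cite{goel}, and our potential is a relative of theirs. We also use multiplicative weights \cite{lw}, double sampling \cite{vc}, offset symmetrization \cite{liang} and the stability of regularized fits \cite{be}. Our calibration step follows Gibbs et al.\ \cite{gibbs} in deriving validity from the optimality conditions of a fit that includes the test point.

\section{Methods}\label{sec:methods}

\subsection{Retention at any length}

We measure the complexity of $\cH$ on single claims only. Fix $\eta\ge0$ and put $\delta=\eta/10$. Let $\cN(T)$ be the smallest integer with the following property: for any list of $T$ claims, $\cH$ can be partitioned into at most $\cN(T)$ parts so that two scores in the same part differ by at most $\delta$ on each listed claim.

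\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\Gamma=\log\cN((n+1)^5)$. The procedure of Section~\ref{sec:procedure} satisfies \eqref{eq:valid} whenever $D_1,\dots,D_{n+1}$ are exchangeable. If they are i.i.d., then also
\[
\E[\mu_{n+1}(\hat A)]\ \ge\ \OPT_\eta-\frac{C}{\alpha_0}\sqrt{\frac{\Gamma+d\log n}{n}} .
\]
\end{theorem}

A direct covering argument for responses with $k$ claims would use $\cN((n+1)k)$. The theorem replaces this list of claims by one whose size depends on $n$ alone.

\begin{corollary}\label{cor:main}
Suppose that the data are i.i.d.\ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $\{F_s:s\in\cH\}$ has VC dimension $p$, a valid procedure has expected retention at least $\OPT-C\alpha_0^{-1}\sqrt{(p+d)\log n/n}$.
\item[(b)] If the scores have the form $s(c)=\langle\theta,\phi(c)\rangle$ in a Hilbert space, with $\|\theta\|\le1$ and $\|\phi(c)\|\le1$, then for each $\eta\in(0,1]$ a valid procedure has expected retention at least $\OPT_\eta-C\alpha_0^{-1}\sqrt{(\eta^{-2}+d)\log(n/\eta)/n}$.
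\end{enumerate}
\end{corollary}

For example, consider linear combinations of $r$ base scores with a cutoff that is linear in $r'$ prompt features, as in \cite{cherian}. Part (a) then applies with $p\le r+r'$.

\subsection{Learned containers}\label{sec:container}

The core of the argument is an online result in which the annotations are arbitrary.

\begin{theorem}\label{thm:container}
Fix a probability measure $Q$ on $\cC$, an integer $m\ge2$, and a number $\Gamma$ with $\log\cN(150m^5)\le\Gamma\le m$. There is a partition of $\cH$ into at most $e^\Gamma$ clusters, and for each cluster a randomized algorithm that outputs $A_t\subseteq\cC$ knowing only $Q$ and $\cS_1,\dots,\cS_{t-1}$, with the following property. For every sequence of annotations $\cS_1,\dots,\cS_m$ and every score $s$ in the cluster,
\[
\max_{t\le m}\ \E\,Q(F_s^\eta\setminus A_t)\le\frac1m
\qquad\text{and}\qquad
\sum_{t=1}^m\one\{F_s\in\cS_t\}\,\P(A_t\notin\cS_t)\le\frac{4\Gamma}{\log m}+3 .
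\]
\end{theorem}

For binary scores of VC dimension $p\ge1$, we may take $\Gamma=O(p\log m)$, so the second bound is $O(p)$. One algorithm meets this bound for all scores in its cluster simultaneously.

We now describe the algorithm. Put $\rho=10m^5$. The clusters consist of scores that nearly agree on a list of $15\rho$ claims, which is chosen in Lemma~\ref{lem:cluster}. Fix a cluster and one of its members, $v$. The \emph{exceptions} of a score $s$ in the cluster are
\[
E_s=\{c:|s(c)-v(c)|>5\delta\}.
\]
Since $F_v^{5\delta}\setminus E_s\subseteq F_s$, the filter $F_v^{5\delta}$ becomes safe once we delete the exceptions of any one safe score. We cannot delete the exceptions of all scores, because their union may be the whole of $\cC$. We therefore look for a small random set that often contains $E_s$ for some safe $s$.

Let $V$ be a subset of the cluster. Say that a tuple $\sigma\in\cC^\ell$, $\ell\ge0$, is \emph{covered} by $V$ if, for some $s\in V$, all of its entries lie in $E_s$. Define
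\begin{equation}\label{eq:Z}
\varphi_\ell(V)=Q^{\otimes\ell}\{\sigma:\sigma\text{ is covered by }V\},\qquad
Z(V)=\sum_{\ell\ge0}\frac{\rho^\ell}{\ell!}\,\varphi_\ell(V).
\end{equation}
The empty tuple is covered exactly when $V\ne\emptyset$, and in that case $Z(V)\ge1$. To draw a \emph{container} for a nonempty $V$, sample a covered tuple $\sigma$, of any length $\ell$, with probability $\rho^\ell Q^{\otimes\ell}(\sigma)/(\ell!\,Z(V))$. Then return
\[
K=\bigcup\{E_s:\ s\in V\text{ and }E_s\text{ contains every entry of }\sigma\}.
\]
A claim belongs to $K$ exactly when appending it to $\sigma$ gives a covered tuple. Consequently, the mean mass of $K$ is the mean length of $\sigma$ divided by $\rho$, which is small. Moreover, for any $V'\subseteq V$, the set $K$ contains the exceptions of a member of $V'$ with probability at least $Z(V')/Z(V)$. Containers can thus fail often only when the safe scores account for a small part of $Z(V)$, and in that case the annotation is informative.

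The algorithm keeps a count $u(s)$ for each score in the cluster, initially zero. Let
\[
V_j=\{s:u(s)\ge j\},\qquad W=\sum_{j\ge0}m^jZ(V_j).
\]
Round $t$ has two steps.
\begin{enumerate}
\item Draw $m^3$ independent containers. For each one, choose $j$ with probability $m^jZ(V_j)/W$ and draw a container for $V_j$. Output the set $A_t$ obtained by deleting all of them from $F_v^{5\delta}$.
\item Observe $\cS_t$. Let $\cH_t=\{s:F_s\in\cS_t\}$ and $w_t=W^{-1}\sum_jm^jZ(V_j\cap\cH_t)$. If $w_t\le m^{-2}$, add one to the count of every score of the cluster that lies in $\cH_t$.
\end{enumerate}

\subsection{Priced abstention}\label{sec:price}

We next enforce the group constraints. Let $I$ be a fold of $m$ data points, and let $z_i\in[0,1]$ be the probability that a given randomized filter is unsafe on point $i$. For prices $\beta\in[0,\infty)^{\cG}$, define
\[
f_\beta(x)=\sum_{G\ni x}\beta_G,\qquad B_{I,G}=\sum_{i\in I:\,X_i\in G}\alpha(X_i),\qquad \psi(t)=\frac{1-(1-t)_+^2}{2}.
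\]
The number $B_{I,G}$ is the error budget of $G$. We fit the prices by maximizing a concave objective:
\begin{equation}\label{eq:J}
J_I(z,\beta)=\sum_{i\in I}z_i\,\psi(f_\beta(X_i))-\sum_{G\in\cG}B_{I,G}\Big(\beta_G+\frac{\beta_G^2}{2}\Big),\qquad
\Omega_I(z)=\max_{\beta\ge0}J_I(z,\beta).
\end{equation}
Groups with no point in $I$ receive price zero, which makes the maximizer unique. The value $\Omega_I(z)$ is nonnegative, and it vanishes when every group is within budget.

Let $f_i^+$ be the supremum of the fitted price of $X_i$ as $z_i$ is replaced by any value in $[0,1]$. We answer point $i$ with probability
\[
q_i=(1-2f_i^+)_+ .
\]
This probability does not use the annotation of point $i$.

\begin{proposition}\label{prop:price}
For every fold $I$ of size $m$ and every $z\in[0,1]^I$,
\[
\sum_{i\in I:\,X_i\in G}q_iz_i\le B_{I,G}\quad\text{for all }G\in\cG,
\qquad
\frac1m\sum_{i\in I}(1-q_i)\le\frac{3}{\alpha_0}\sqrt{\frac{\Omega_I(z)}{m}}+\frac{2d}{\alpha_0m}.
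\]
\end{proposition}

\subsection{The complete procedure}\label{sec:procedure}

Let $m=\lfloor(n+1)/3\rfloor$ and take $\Gamma$ as in Theorem~\ref{thm:main}. If $m<\max\{2,\Gamma,d\}$, output $\emptyset$. Otherwise, form three disjoint folds $I_1,I_2,I_3$ of size $m$, with the test index in $I_3$, and discard any remaining points. Let $Q$ be the average of the $3m$ measures $\mu_i$. Since $150m^5\le(n+1)^5$, Theorem~\ref{thm:container} applies.

\begin{enumerate}
\item \emph{Learn a menu.} Run each cluster's algorithm on the annotations in $I_1$. Associate with the cluster the randomized filter that picks a round $t$ uniformly and makes a fresh draw of $A_t$. The menu $\cM$ consists of these filters and the empty filter.
\item \emph{Choose a mixture.} For a distribution $\pi$ on $\cM$, let $z_i(\pi)$ be the probability that its output is not in $\cS_i$. Let $R_I(\pi)$ be its expected retention, averaged over $I$. Choose $\hat\pi$ to maximize
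\[
R_{I_2}(\pi)-\frac{6}{\alpha_0}\sqrt{\frac{\Omega_{I_2}(z(\pi))}{m}} .
\]
\item \emph{Calibrate.} Compute $q_{n+1}$ from the fold $I_3$ and the values $z_i(\hat\pi)$. With probability $q_{n+1}$, output an independent draw from $\hat\pi$. Otherwise, output $\emptyset$.
\end{enumerate}

\section{Lower bounds}\label{sec:lower}

In this section, $\eta=0$ and the level is a constant $\alpha\in(0,1/5]$. The \emph{regret} of a procedure is $\OPT-\E[\mu_{n+1}(\hat A)]$.

\subsection{Optimality of the rate}

Our model permits any claim to form a response by itself, in any group. Such responses already give a matching bound.

\begin{theorem}\label{thm:lower}
Suppose that $\{F_s:s\in\cH\}$ shatters $p\ge1$ claims, that the $d$ groups are disjoint and nonempty, and that $n\ge2$. For every valid procedure, there is a distribution with single-claim responses and the zero-error loss under which the regret is at least
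\[
\frac{c}{\log n}\min\Big\{1,\sqrt{\frac{p+d}{n}}\Big\}.
\]
If $p\ge2$, the same statement holds with the bound $c\min\{1,\sqrt{p/n}\}$.
\end{theorem}

Together with Corollary~\ref{cor:main}, this shows that at a fixed level, unbounded responses with arbitrary monotone losses are no harder than single true-or-false claims, up to logarithms. If the VC dimension is infinite, the worst-case regret stays bounded away from zero.

\subsection{The cost of choosing a single score}

Say that a procedure \emph{thresholds a score} if, on the test response, its output always agrees with $\{c:s(c)\ge\tau\}$ for some $s\in\cH$ and $\tau\in[-\infty,\infty]$. Both $s$ and $\tau$ may depend on the training data, the test response and additional randomness. Conditional boosting followed by conformal calibration has this form.

\begin{theorem}\label{thm:proper}
There is a class of two-valued scores whose filters have VC dimension one and for which the following holds. Take a single group containing all prompts, and let $K\ge16$ and $n\le(\log K)/(4\alpha)$.
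\begin{enumerate}
\item[(a)] Every valid procedure that thresholds a score has regret at least $1/8$ under some distribution with $2K$ equally weighted claims per response and the zero-error loss.
\item[(b)] If annotations must contain $\emptyset$ but need not be closed under subsets, then every valid procedure has regret at least $1/8$ under some distribution with $2K$ equally weighted claims per response.
\end{enumerate}
\end{theorem}

In \cite{cherian}, monotonicity serves to define a conformity score. Theorems~\ref{thm:main} and~\ref{thm:proper} show that it also makes the sample complexity independent of length, provided that the output may leave the class.

\section{Limitations}

Our procedure searches a menu whose size is exponential in $\Gamma$, and it requires exact computations over subsets of $\cH$. We make no claim of computational efficiency and report no experiments. When the number of claims is polynomial in $n$, a direct covering argument gives a menu of comparable logarithmic size. In that regime, our contribution is the near-optimal rate under exact group constraints. The guarantee \eqref{eq:valid} is one-sided, concerns finitely many groups and averages over the training data. The level function must be fixed beforehand, for example on a separate split. Finally, we have not determined the optimal logarithmic factors or the optimal dependence on $\alpha_0$.

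\appendix

\section{Details of the container procedure}

Throughout this appendix, we work under the assumptions of Theorem~\ref{thm:container}, with $\rho=10m^5$ and $T=15\rho$.

\subsection{Choice of the clusters}

\begin{lemma}\label{lem:cluster}
There is a partition of $\cH$ into at most $e^\Gamma$ clusters such that, for every cluster, every choice of its member $v$, and every subset $V$ of the cluster,
\begin{equation}\label{eq:Zbound}
\sum_{\ell\ge0}\frac{(e\rho)^\ell}{\ell!}\,\varphi_\ell(V)\le2e^{4\Gamma}\le e^{5m}.
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\in\cC^T$, call $\sigma\in\cC^\ell$ \emph{split} if there are two scores that differ by at most $\delta$ on every entry of $\zeta$ and by more than $5\delta$ on every entry of $\sigma$. Let $\Phi_\ell(\zeta)$ be the $Q^{\otimes\ell}$-probability that $\sigma$ is split.

Fix a list of $T+\ell$ claims. Take a partition of $\cH$ for this list as in the definition of $\cN(T+\ell)$, and choose a representative of each part. Suppose that $s$ and $s'$ differ by more than $5\delta$ on a set $U$ of positions and by at most $\delta$ elsewhere. Their representatives then differ by more than $3\delta$ on $U$ and by at most $3\delta$ elsewhere. The pair of representatives thus determines $U$, so there are at most $\cN(T+\ell)^2$ such sets. For an i.i.d.\ list, every set of $\ell$ positions is equally likely to be one of them. Hence, for $\zeta\sim Q^{\otimes T}$,
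\[
\E\,\Phi_\ell(\zeta)\le\frac{\cN(T+\ell)^2}{\binom{T+\ell}{\ell}}\le\cN(T+\ell)^2\,\frac{\ell!}{T^\ell}.
\]
The function $\cN$ is nondecreasing, and it is submultiplicative by common refinement of partitions. Since $2\Gamma\le T$, this gives $\cN(T+\ell)^2\le e^{2\Gamma(2+\ell/T)}\le e^{4\Gamma+\ell}$. Therefore
\[
\E\sum_{\ell\ge0}\frac{(e\rho)^\ell}{\ell!}\,\Phi_\ell(\zeta)\le e^{4\Gamma}\sum_{\ell\ge0}\Big(\frac{e^2}{15}\Big)^\ell\le2e^{4\Gamma}.
\]
Choose a list $\zeta$ for which the sum on the left is at most $2e^{4\Gamma}$. Let the clusters be a partition for $\zeta$ as in the definition of $\cN(T)$. Any two members of a cluster differ by at most $\delta$ on $\zeta$, so every covered tuple is split and $\varphi_\ell(V)\le\Phi_\ell(\zeta)$. The last inequality in \eqref{eq:Zbound} follows from $\Gamma\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:container}}

Fix a cluster from Lemma~\ref{lem:cluster}. We first record the properties of a single container.

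\begin{lemma}\label{lem:one}
Let $V$ be a nonempty subset of the cluster, and let $K$ be a container drawn for $V$.
\begin{enumerate}
\item[(i)] $\E\,Q(K)\le1/(2m^4)$, and $Q(E_s)\le1/(2m^4)$ for every $s$ in the cluster.
\item[(ii)] If $V'\subseteq V$, then $\P(E_s\subseteq K\text{ for some }s\in V')\ge Z(V')/Z(V)$.
\item[(iii)] $Z(V'\cup V'')\le Z(V')+Z(V'')$ for all subsets $V',V''$ of the cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be the sampled tuple and $|\sigma|$ its length. A claim $c$ lies in $K$ if and only if $(\sigma,c)$ is covered by $V$. Also, if $(\sigma,c)$ is covered, then so is $\sigma$. Hence
\[
\E\,Q(K)=\frac{1}{Z(V)}\sum_{\ell\ge0}\frac{\rho^\ell}{\ell!}\,\varphi_{\ell+1}(V)=\frac{\E|\sigma|}{\rho}.
\]
By \eqref{eq:Zbound} and $Z(V)\ge1$, we have $\E e^{|\sigma|}\le e^{5m}$. Jensen's inequality gives $\E|\sigma|\le5m$, and $5m/\rho=1/(2m^4)$. Similarly, $\exp(\rho Q(E_s))=Z(\{s\})\le e^{5m}$. This proves (i).

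The tuple $\sigma$ is covered by $V'$ with probability $Z(V')/Z(V)$. On that event, some $E_s$ with $s\in V'$ is among the sets whose union is $K$, which proves (ii). For (iii), a tuple covered by $V'\cup V''$ is covered by $V'$ or by $V''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:container}]
The counts are determined by the annotations and do not depend on the random containers. Fix $s$ in the cluster.

\emph{Retention.} If $s(c)\ge10\delta$ and $c\notin E_s$, then $v(c)\ge5\delta$. So $F_s^\eta\setminus A_t$ lies in the union of $E_s$ and the $m^3$ containers. By Lemma~\ref{lem:one}(i), its expected mass is at most $(m^3+1)/(2m^4)\le1/m$.

\emph{Rounds without an update.} By Lemma~\ref{lem:one}(ii), each container includes $E_{s'}$ for some $s'\in\cH_t$ in the cluster with probability at least $w_t$. If any container does, then
\[
A_t\subseteq F_v^{5\delta}\setminus E_{s'}\subseteq F_{s'}\in\cS_t,
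\]
and $A_t$ is safe by monotonicity. Thus $w_t>m^{-2}$ implies $\P(A_t\notin\cS_t)\le(1-m^{-2})^{m^3}\le e^{-m}$.

\emph{Rounds with an update.} An update leaves $V_0$ unchanged and, for $j\ge1$, replaces $V_j$ by $V_j\cup(V_{j-1}\cap\cH_t)$. By Lemma~\ref{lem:one}(iii), the new value of $W$ is at most
\[
W+\sum_{j\ge1}m^jZ(V_{j-1}\cap\cH_t)=W(1+mw_t)\le W(1+1/m).
\]
Initially, $W=Z(V_0)\le2e^{4\Gamma}$. After $m$ rounds, therefore, $W\le2e^{4\Gamma+1}$. The final count $u(s)$ is the number of update rounds in which $F_s$ is safe. Since $s\in V_{u(s)}$, we have $W\ge m^{u(s)}$, and so $u(s)\le(4\Gamma+1+\log2)/\log m$.

Combining the two kinds of rounds and using $m\ge2$,
\[
\sum_{t=1}^m\one\{F_s\in\cS_t\}\,\P(A_t\notin\cS_t)\le\frac{4\Gamma+1+\log2}{\log m}+me^{-m}\le\frac{4\Gamma}{\log m}+3. \qedhere
\]
\end{proof}

\section{Details of the calibration procedure}

\subsection{Proof of Proposition~\ref{prop:price}}

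Drop the groups with no point in $I$, and write $B_G=B_{I,G}>0$. Let $\beta$ maximize \eqref{eq:J}, and put $f_i=f_\beta(X_i)$ and $\bar f_i=\min\{f_i,1\}$. Since $\psi'(t)=(1-t)_+$, the optimality conditions are
\begin{equation}\label{eq:kkt}
\sum_{i:\,X_i\in G}z_i(1-f_i)_+\le B_G(1+\beta_G),\qquad\text{with equality if }\beta_G>0 .
\end{equation}
If $X_i\in G$, then $f_i^+\ge f_i\ge\beta_G$, and hence
\[
q_i\le(1-2f_i)_+\le\frac{(1-f_i)_+}{1+f_i}\le\frac{(1-f_i)_+}{1+\beta_G}.
\]
With \eqref{eq:kkt}, this proves the first claim.

Next we bound the fitted prices. Multiplying \eqref{eq:kkt} by $\beta_G$ and summing gives
\begin{equation}\label{eq:slack}
\sum_iz_if_i(1-f_i)_+=\sum_GB_G\beta_G(1+\beta_G).
\end{equation}
Because $\psi(t)-t(1-t)_+=\min\{t,1\}^2/2$, it follows that $2\Omega_I(z)=\sum_iz_i\bar f_i^{\,2}+\sum_GB_G\beta_G^2$. By \eqref{eq:slack} and the Cauchy--Schwarz inequality,
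\begin{equation}\label{eq:sumf}
\alpha_0\sum_if_i\le\sum_GB_G\beta_G\le\sum_iz_i\bar f_i\le\sqrt{2m\,\Omega_I(z)} .
\end{equation}

It remains to compare $f_i^+$ with $f_i$. Let $z'$ differ from $z$ only in coordinate $i$. Let $\beta'$ be the corresponding maximizer and $f_i'=f_{\beta'}(X_i)$. The function $J_I(z,\cdot)$ is $1$-strongly concave in the norm $\|b\|^2=\sum_GB_Gb_G^2$. Strong concavity and the first-order conditions at $\beta$ and $\beta'$ give
\begin{align*}
\|\beta'-\beta\|^2
&\le\langle\nabla J_I(z,\beta)-\nabla J_I(z,\beta'),\,\beta'-\beta\rangle\\
&\le\langle\nabla J_I(z',\beta')-\nabla J_I(z,\beta'),\,\beta'-\beta\rangle
=(z_i'-z_i)\psi'(f_i')(f_i'-f_i)\le|f_i'-f_i|.
\end{align*}
Put $h_i=\sum_{G\ni X_i}1/B_G$. By Cauchy--Schwarz, $|f_i'-f_i|^2\le h_i\|\beta'-\beta\|^2$. Therefore $|f_i'-f_i|\le h_i$, and $1-q_i\le2f_i^+\le2f_i+2h_i$. Each point of $G$ contributes at least $\alpha_0$ to $B_G$, so $\sum_ih_i\le d/\alpha_0$. The second claim now follows from \eqref{eq:sumf} and $2\sqrt2\le3$. \qed

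\subsection{Comparing two folds}

In this subsection, $I$ and $I'$ are disjoint folds of an i.i.d.\ sample, each of size $m\ge\max\{2,d\}$. Call a data-dependent family of functions \emph{symmetric} if, for each $i$, it is unchanged when the $i$th point of $I$ is exchanged with the $i$th point of $I'$. We write $\sum_Ig$ for $\sum_{i\in I}g(D_i)$.

\begin{lemma}\label{lem:sym}
Let $\mathcal U$ be a symmetric family of at most $N$ bounded nonnegative functions. For every $\theta>0$,
\[
\E\max_{g\in\mathcal U}\Big[\sum_I(g-\theta g^2)-\sum_{I'}(g+\theta g^2)\Big]\le\frac{\log N}{2\theta}.
\]
\end{lemma}

\begin{proof}
Let $x_i(g)$ be the difference between the values of $g$ at the $i$th points of $I$ and $I'$. As $g\ge0$, the bracket is at most $\sum_ix_i(g)-\theta\sum_ix_i(g)^2$. Random exchanges preserve both $\mathcal U$ and the law of the data. We may thus replace this expression by $Y_g=\sum_i\epsilon_ix_i(g)-\theta\sum_ix_i(g)^2$, where the $\epsilon_i$ are independent uniform signs. Given the data, $\E e^{2\theta Y_g}\le1$, because $\cosh y\le e^{y^2/2}$. Summing over $g$ and applying Jensen's inequality gives the result.
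\end{proof}

\begin{lemma}\label{lem:compare}
Let $\mathcal Z$ be a symmetric family of at most $N$ functions with values in $[0,1]$, and let
\[
\xi=\sup_{z\in\mathcal Z,\ \beta\in[0,1]^{\cG}}\big[J_I(z,\beta)-4J_{I'}(z,\beta/4)\big].
\]
Then $\xi\ge0$ and $\E\xi\le C(\log N+d\log m)$. Moreover, $\Omega_I(z)\le4\Omega_{I'}(z)+\xi$ for every $z$ in the convex hull of $\mathcal Z$.
\end{lemma}

\begin{proof}
Taking $\beta=0$ shows that $\xi\ge0$. By \eqref{eq:kkt}, the maximizer in \eqref{eq:J} lies in $[0,1]^{\cG}$. The last claim follows, since the bracket is affine in $z$.

Each partial derivative of the bracket in $\beta$ is at most $4m$ in absolute value. At an additive cost of $4$, we may therefore restrict the coordinates of $\beta$ to multiples of $1/(dm)$. Write $\psi_a(t)=a\psi(t/a)$, which equals $t-t^2/(2a)$ on $[0,a]$ and is constant afterwards. The bracket equals
\begin{equation}\label{eq:two}
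\Big[\sum_Iz\,\psi_1(f_\beta)-\sum_{I'}z\,\psi_4(f_\beta)\Big]
+\sum_G\Big[B_{I',G}\Big(\beta_G+\frac{\beta_G^2}{8}\Big)-B_{I,G}\Big(\beta_G+\frac{\beta_G^2}{2}\Big)\Big].
\end{equation}

For $t\ge0$, we have
\[
\psi_2(t)\le\min\{t,1\},\qquad \psi_2(t)-\psi_1(t)\ge\tfrac14\min\{t,1\}^2,\qquad \psi_4(t)-\psi_2(t)\ge\tfrac18\min\{t,1\}^2 .
\]
So $g=z\psi_2(f_\beta)$ satisfies $z\psi_1(f_\beta)\le g-g^2/8$ and $z\psi_4(f_\beta)\ge g+g^2/8$. By Lemma~\ref{lem:sym}, the expected maximum of the first term in \eqref{eq:two} is at most $4\log N+4d\log(dm+1)$.

For the term of a group $G$, put $b=\beta_G+\beta_G^2/4$ and $g=b\,\alpha(X)\one\{X\in G\}$. Since $b^2/16\le\beta_G^2/8$ and $\alpha^2\le\alpha$, this term is at most $\sum_{I'}(g-g^2/16)-\sum_I(g+g^2/16)$. By Lemma~\ref{lem:sym} with the folds exchanged, its expected maximum over $\beta_G$ is at most $8\log(dm+1)$. Summing over groups and using $d\le m$ completes the proof.
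\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m<\max\{2,\Gamma,d\}$, the empty output is valid, and the retention bound is trivial for a large enough $C$. Assume otherwise.

\emph{Validity.} The mixture $\hat\pi$ depends on $I_3$ only through $Q$, so it is invariant under permutations of $I_3$. Write $z_i=z_i(\hat\pi)$. By exchangeability and Proposition~\ref{prop:price},
\[
\P(\hat A\notin\cS_{n+1},\,X_{n+1}\in G)
=\E\Big[\frac1m\sum_{i\in I_3:\,X_i\in G}q_iz_i\Big]
\le\frac{\E B_{I_3,G}}{m}
=\E[\alpha(X_{n+1})\one\{X_{n+1}\in G\}].
\]

For the rest of the proof, the data are i.i.d. Put $\Delta=\sqrt{(\Gamma+d\log m)/m}$, and let $\Psi(\pi)$ be the objective that $\hat\pi$ maximizes.

\emph{The objective predicts retention.} Exchangeability within $I_3$ and Proposition~\ref{prop:price} give
\[
\E[\mu_{n+1}(\hat A)]\ge\E\Big[R_{I_3}(\hat\pi)-\frac3{\alpha_0}\sqrt{\frac{\Omega_{I_3}(z(\hat\pi))}{m}}\Big]-\frac{2d}{\alpha_0m}.
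\]
The menu has at most $N=e^\Gamma+1$ elements. It depends only on $Q$ and the annotations in $I_1$, so it is symmetric with respect to $I_2$ and $I_3$. Apply Lemma~\ref{lem:sym} to the retentions of its elements, which lie in $[0,1]$, with $\theta=\frac12\sqrt{(\log N)/m}$. This gives
\[
\E\sup_\pi\big[R_{I_2}(\pi)-R_{I_3}(\pi)\big]\le2\sqrt{(\log N)/m}.
\]
By Lemma~\ref{lem:compare}, $\sqrt{\Omega_{I_3}(z(\hat\pi))}\le2\sqrt{\Omega_{I_2}(z(\hat\pi))}+\sqrt\xi$, where $\E\xi\le Cm\Delta^2$. Since $d/m\le C\Delta$, we obtain
\begin{equation}\label{eq:predict}
\E[\mu_{n+1}(\hat A)]\ge\E\Psi(\hat\pi)-C\Delta/\alpha_0 .
\end{equation}

\emph{A feasible benchmark has a small penalty.} Fix a distribution $\pi^*$ that is feasible in \eqref{eq:opt}, with value $R^*$. Let $z^*(D)=\pi^*\{s:F_s\notin\cS\}$. Since $\psi(t)\le t$, feasibility implies that for every fixed $\beta\ge0$,
\[
\E J_{I_3}(z^*,\beta)\le m\sum_G\beta_G\,\E\big[\one\{X\in G\}(z^*(D)-\alpha(X))\big]\le0 .
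\]
The maximizer $\hat\beta$ of $J_{I_2}(z^*,\cdot)$ is independent of the points in $I_3$. Lemma~\ref{lem:compare}, applied to the single function $z^*$, therefore yields
\begin{equation}\label{eq:star}
\E\,\Omega_{I_2}(z^*)\le4\,\E J_{I_3}(z^*,\hat\beta/4)+Cd\log m\le Cd\log m .
\end{equation}

\emph{The menu matches the benchmark.} For $s\in\cH$, let $a_s$ be the menu element of the cluster that contains $s$, and let $a_\bot$ be the empty filter. Let $\tilde\pi$ be the law of $a_s$ when $s\sim\pi^*$. The average of $\mu_i$ over $I_2$ is at most $3Q$. The first bound in Theorem~\ref{thm:container} thus gives
\begin{equation}\label{eq:ret}
\E R_{I_2}(\tilde\pi)\ge R^*-3/m .
\end{equation}
Number the points of $I_1$ as $1,\dots,m$. Fix $s\in\cH$, and let $A_t$ denote the output of its cluster in round $t$. Exchanging $D_t$ with $D_i$ for $i\in I_2$ changes neither $Q$ nor $\cS_1,\dots,\cS_{t-1}$. Hence
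\[
\P(F_s\in\cS_i,\ A_t\notin\cS_i)=\P(F_s\in\cS_t,\ A_t\notin\cS_t).
\]
Averaging over $t$, summing over $i\in I_2$ and applying the second bound in Theorem~\ref{thm:container}, we find
\[
\E\sum_{i\in I_2}\one\{F_s\in\cS_i\}\,z_i(a_s)\le6\Gamma+3 .
\]
This also holds for $s=\bot$. Now $z_i(a_s)\le\one\{F_s\notin\cS_i\}+\one\{F_s\in\cS_i\}z_i(a_s)$, and $0\le\psi\le1/2$. Integrating over $s\sim\pi^*$ and using \eqref{eq:star} gives
\[
\E\,\Omega_{I_2}(z(\tilde\pi))\le\E\,\Omega_{I_2}(z^*)+(6\Gamma+3)/2\le Cm\Delta^2 .
\]
With \eqref{eq:ret} and Jensen's inequality, this shows that $\E\Psi(\hat\pi)\ge\E\Psi(\tilde\pi)\ge R^*-C\Delta/\alpha_0$. Substitute this into \eqref{eq:predict} and take the supremum over $\pi^*$. Since $n/4\le m\le n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), replace each score $s$ by $\one\{s\ge0\}-1$, which defines the same filter, and take $\eta=0$. Sauer's lemma \cite{sauer} gives $\cN(T)\le(T+1)^p$, so $\Gamma\le Cp\log n$.

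For (b), Theorem 4 of \cite{zhang} states that on any $T$ points, this class has a sup-norm cover of radius $\epsilon$ whose size has base-two logarithm at most $36\epsilon^{-2}\log_2(2\lceil4/\epsilon+2\rceil T+1)$. Taking $\epsilon=\eta/20$ gives $\Gamma\le C\eta^{-2}\log(n/\eta)$.
\end{proof}

\section{Details of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove a bound in terms of $p$ when $p\ge2$, and a bound in terms of $d$ when $p\ge1$. The larger of the two gives the theorem.

\paragraph{Dependence on $p$.}
Let $p'=\lfloor p/2\rfloor$, and label $2p'$ shattered claims as $(j,\pm)$ for $j\le p'$. Put $t=\frac18\min\{1,\sqrt{p'/n}\}$. For $\omega\in\{-1,1\}^{p'}$, define $P_\omega$ as follows. The feature $X$ is a fixed point of one group. The response is a uniformly chosen claim $(j,\pm)$, which is false with probability $2\alpha(1\pm\omega_jt)$.

By shattering, the class contains a filter that keeps only the better claim of each pair and a filter that keeps all $2p'$ claims. Mix them with weights $1/(1+t)$ and $t/(1+t)$. The error rate of this mixture is exactly $\alpha$, so
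\[
\OPT\ge\frac12+\frac{t}{2(1+t)}\ge\frac12+\frac t4 .
\]

Let $q_{j,\pm}(\omega)$ be the probability that the procedure keeps the test claim, given that it is $(j,\pm)$. Validity states that $\frac1{2p'}\sum_{j,\pm}2\alpha(1\pm\omega_jt)\,q_{j,\pm}(\omega)\le\alpha$. The retention is therefore at most
\begin{equation}\label{eq:assouad}
\frac12+\frac{t}{2p'}\sum_{j}\omega_j\big(q_{j,-}(\omega)-q_{j,+}(\omega)\big).
\end{equation}
The Kullback--Leibler divergence between the Bernoulli laws with means $2\alpha(1\pm t)$ is bounded by their $\chi^2$ divergence, which is at most $8t^2$. Flipping $\omega_j$ thus changes the law of the training sample by at most $8nt^2/p'\le1/8$ in divergence. By Pinsker's inequality, the change is at most $1/4$ in total variation. For uniform $\omega$, each summand in \eqref{eq:assouad} consequently has mean at most $1/4$. The mean retention is at most $1/2+t/8$, and the regret is at least $t/8$ for some $\omega$.

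\paragraph{Dependence on $d$.}
Let $X$ be uniform on $d$ points, one from each group. Let every response consist of the same claim, chosen so that some filter in the class keeps it. Under $P_0$, this claim is false with probability $\alpha$, independently of $X$, so $\OPT=1$. Under $P_G$, this probability is raised to $\alpha(1+t)$ in the group $G$ only, where
\[
r=2+\log n,\qquad t=r^{-1}\min\{1,\sqrt{d/n}\}.
\]
Let $a_G(P)$ be the probability under $P$ that the claim is deleted, given that the test point is in $G$. Validity forces $a_G(P_G)\ge t/(1+t)\ge t/2$.

The likelihood ratio of one observation is $1+y$, where $|y|\le t$, $\E_{P_0}y=0$, and $y=0$ outside $G$. Since $rt\le1$,
\[
\E_{P_0}(1+y)^r\le\E_{P_0}e^{ry}\le1+r^2t^2/d\le1+1/n .
\]
The likelihood ratio of the training sample thus has $r$th moment at most $e$. H\"older's inequality gives $t/2\le e\,a_G(P_0)^{1-1/r}$. Because $\log(2e/t)\le C(r-1)$, we conclude that
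\[
a_G(P_0)\ge\Big(\frac{t}{2e}\Big)^{1+1/(r-1)}\ge ct .
\]
The regret under $P_0$ is the average of $a_G(P_0)$ over groups. It is therefore at least $c\min\{1,\sqrt{d/n}\}/\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:proper}}

For each $K\ge16$, take a separate block of $2K$ claims, consisting of $K$ \emph{common} claims and $K$ \emph{private} claims $c_1,\dots,c_K$. Let $F_{K,j}$ consist of the common claims of this block together with $c_j$. Its score is $\one\{c\in F_{K,j}\}-1$.

No two claims are shattered. Claims from different blocks are never kept together, and neither are two private claims. Within a block, a filter that keeps any claim keeps all the common ones. The VC dimension is therefore one.

Fix $K$, and let every response be the whole of block $K$, with uniform weights. Under $P_j$, the common claims are true and the private claims are false independently. The claim $c_j$ is false with probability $\alpha$, and each other private claim is false with probability $2\alpha$. Then $F_{K,j}$ is feasible, so $\OPT\ge r_0:=(K+1)/(2K)\ge1/2$.

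For (a), thresholding a score returns nothing, one of the sets $F_{K,i}$, or the whole response. Draw $j$ uniformly. Let $a$, $b$ and $g$ be the probabilities that the output is $F_{K,j}$, another $F_{K,i}$, and the whole response, respectively. The whole response is unsafe with probability at least $1-(1-\alpha)^{16}$. By concavity in $\alpha$, this is at least $4\alpha$ on $[0,1/5]$. Validity therefore gives $a+2b+4g\le1$, and the mean retention is at most
\[
r_0(a+b)+g\le r_0(a+b+2g)\le r_0(1+a)/2 .
\]
Let $P_0$ make every private claim false with probability $2\alpha$. Then $\mathrm{KL}(P_j\|P_0)\le\alpha/(2(1-2\alpha))\le\alpha$. The mutual information between $j$ and the training sample is thus at most $n\alpha$. By Fano's inequality,
\[
a\le\frac{n\alpha+\log2}{\log K}\le\frac12 .
\]
The regret is hence at least $r_0/4\ge1/8$ for some $j$.

For (b), call an output safe only if its intersection with the response is empty or equals some $F_{K,i}$ with $c_i$ true. Let $g$ now be the probability that this intersection is neither empty nor one of the sets $F_{K,i}$. Such an output has retention at most one and is unsafe with probability $1\ge4\alpha$. The annotation is still a function of the truth values, so the same calculation applies to every valid procedure. \qed

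\end{document}
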